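# How Far Can a Pilot Experiment See? Sharp Limits for Counting Effects and Forecasting Discoveries

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot experiment yields one Z-score for each of $n$ hypotheses, whose effect sizes follow an arbitrary unknown distribution. We determine when it can guarantee, up to a factor $1-o(1)$, the number of discoveries in a follow-up with $r$ times as many replicates. If the follow-up discovers a fraction $p\to0$ of the hypotheses, then $n=p^{-\kappa(r)+o(1)}$ is necessary and sufficient. The exponent is the value of an extremal problem for subharmonic functions, and $\kappa(r)=(0.3312\ldots)\,r+O(1)$. We also find the sharp exponent for counting the effects above a threshold. Beyond the worst case, we characterize which effect sizes can be certified under a given effect distribution, with a closed form for Gaussian effects. One conservative estimator, with no tuning parameters, attains all of these limits.

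## 1. Introduction

A large screening study is usually funded on the promise that it will find something, and the evidence for that promise is a smaller study that found very little. Brennan, Vinayak & Jamieson (2020) showed that such evidence can be made rigorous. A pilot too noisy to identify individual effects may still certify that many effects exist. Their lower bound on the number of effects is valid for every effect distribution, and they computed its sample complexity when that distribution has two atoms.

Real effect distributions need not be so simple. Suppose a geneticist has scanned a million variants in a small cohort and asks how many would be significant in a cohort ten times larger. The answer is governed by a thin tail of relatively large effects. That tail sits next to a much larger mass of small effects whose shape is unknown, and a slight change in this shape can imitate the tail.

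The baseline approach is deconvolution. A Fourier cutoff estimates the fraction of discoveries in an $r$-fold larger experiment with additive error about $n^{-1/(2r)}$. To resolve a fraction $p$, this bound asks for $n\ge p^{-2r}$. It makes no use of the facts that the effect distribution is nonnegative and that its tail is small.

In this work we find the optimal exponent. For large $r$ it is about one sixth of $2r$. It comes from a general criterion that separates the effect sizes a pilot can certify from those that can be erased without detectably changing the data.

### 1.1 Problem Statement

For $i=1,\dots,n$, independently draw $\mu_i\sim\nu_*$ and observe $X_i\sim\mathcal N(\mu_i,1)$. Write $P_\nu$ for the law of $X_i$ when the effects have law $\nu$. A follow-up with $r\ge1$ times as many replicates observes $Y_i\sim\mathcal N(\sqrt r\mu_i,1)$ and declares a discovery when $Y_i>q$. Our two targets are the *count* and the *forecast*,
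$$\zeta_\nu(\gamma)=\nu((\gamma,\infty)),\qquad \theta_\nu(r,q)=\int\Phi(\sqrt r\mu-q)\,d\nu(\mu).$$
The number of discoveries is binomial with parameters $n$ and $\theta_{\nu_*}(r,q)$.

Fix $\alpha\in(0,1)$. An estimator is *conservative* if, for every $\nu_*$, it exceeds its target with probability at most $\alpha$. Two sequences of effect distributions $\nu,\nu'$ are *indistinguishable* if the total variation distance between $P_\nu^{\otimes n}$ and $P_{\nu'}^{\otimes n}$ tends to zero.

### 1.2 Contributions

- For effect distributions with a large deviation profile, we give a sharp criterion for whether a count or forecast can be certified (Theorem 2.1). For $\mathcal N(0,\sigma^2)$ effects, a tail of mass $n^{-\beta}$ can be certified up to the boundary $\beta=\tanh(u)/u$, where $\cosh u=1+\sigma^{-2}$.
- We determine the minimax sample size exponent for forecasting, with no assumption on $\nu_*$ (Theorem 2.2). In the long-range regime, the forecasting horizon is $r\sim(3.019\ldots)\log n/\log(1/p)$ (Section 3).
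- We do the same for counting (Theorem 2.3). Counting a fraction $p$ of effects with fixed resolution $\Delta$ requires $\log n\sim\big(2\log(1/p)/(\pi\Delta)\big)^2$.

### 1.3 Related Work

**Counting Non-null Hypotheses.** For a point null, sharp detection boundaries are known (Donoho & Jin, 2004; Cai & Wu, 2014), as are lower confidence bounds for the non-null fraction (Meinshausen & Rice, 2006; Cai, Jin & Low, 2007). There the background distribution is known, whereas here it is the main difficulty. Our estimator follows the template of Brennan et al. (2020), with the variance-sensitive distance that they suggest exploring. Lee & Valiant (2021) count effects separated by a known gap when replicates may be allocated adaptively.

**Unknown Backgrounds.** Carpentier et al. (2021) locate the smallest of many normal means at the optimal rate. Nguyen et al. (2026) estimate the mass of a separated part of a compactly supported mixing distribution at rate $\exp(-\Theta(\log n/\log\log n))$. These results leave constants unspecified. In our problems, constants of that kind determine the polynomial order of the sample size.

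**Forecasting Discoveries.** Projections from fitted effect distributions are common in genetics (Park et al., 2010; O'Connor, 2021). Faridani (2024) estimates counterfactual power by deconvolution. Butucea & Comte (2009) and Ignatiadis & Wager (2022) treat general linear functionals. To our knowledge, none of these works determines the limits of relative accuracy for rare discoveries. Our horizon is an analogue of the logarithmic horizon for unseen species (Orlitsky, Suresh & Wu, 2016).

**Techniques.** The duality between linear estimators and two-point lower bounds is due to Donoho & Liu (1991) and Juditsky & Nemirovski (2009); Polyanskiy & Wu (2019) combine it with complex analysis. Passing between subharmonic envelopes and entire functions is standard in weighted potential theory (Saff & Totik, 1997; Berman, 2009). The extension in Lemma A.1, and its use with Hörmander's theorem, come from work on the Beurling–Malliavin theorem (Mashreghi, Nazarov & Havin, 2006; Cohen, 2025).

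## 2. Certifying Counts and Forecasts

Let $\widehat P_n$ be the empirical law of the $X_i$. Define
$$\operatorname{dist}(P,P')=\sup_{\text{intervals }A}\big|\sqrt{P(A)}-\sqrt{P'(A)}\big|,\qquad \tau_n=\sqrt{\frac{\log(2n^2/\alpha)}n}+\sqrt{\frac2n},$$
and let $\mathcal A_n=\{\nu:\operatorname{dist}(P_\nu,\widehat P_n)\le\tau_n\}$. Our estimators are
$$\widehat\zeta_n(\gamma)=\inf_{\nu\in\mathcal A_n}\zeta_\nu(\gamma),\qquad \widehat\theta_n(r,q)=\inf_{\nu\in\mathcal A_n}\theta_\nu(r,q),$$
with value zero if $\mathcal A_n$ is empty. Both the objectives and the constraints are linear in $\nu$. The event $\mathcal E=\{\nu_*\in\mathcal A_n\}$ has probability at least $1-\alpha$ (Lemma A.5). The estimators are therefore conservative for every $n$, simultaneously in $\gamma$, $r$ and $q$.

### 2.1 Main Results

A *profile* is a Lipschitz function $I:\mathbb R\to[0,1]$, possibly with its value at the origin reset to $I(0)=0$. In the latter case we say that $I$ has a *null atom*. Write $\mu=a\sqrt{\log n}$ and regard effect distributions as laws of $a$. A sequence $\nu_n$ *has profile $I$* if, uniformly in $a$,
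$$\int n^{I}\,d\nu_n\le n^{o(1)},\qquad \nu_n+n^{-1}da\ \ge\ n^{-I(a)-o(1)}\,da,\tag{1}$$
and if $\nu_n(\{0\})\ge n^{-o(1)}$ when there is a null atom. For example, the spike-and-slab law $(1-n^{-\beta})\delta_0+n^{-\beta}\mathcal N(0,\sigma^2)$ for $\mu$ has a null atom, and $I(a)=\min\{1,\beta+a^2/(2\sigma^2)\}$ elsewhere.

Throughout, $z=a+ib$ is a complex variable. Define
$$\ell(x)=\min_a\Big\{I(a)+\tfrac{(x-a)^2}2\Big\},\qquad h(a)=\max_x\Big\{\tfrac{\ell(x)}2-\tfrac{(x-a)^2}2\Big\},\qquad Q_k(z)=\tfrac k2+h(a)+\tfrac{b^2}2 .$$
Let $\mathcal V(I,k)$ be the set of subharmonic functions $V$ on $\mathbb C$ with $V\le Q_k$ everywhere and $V\le I$ almost everywhere on $\mathbb R$. The *visibility exponent* of the effect size $a$ is
$$\kappa_I(a)=\inf\{k\ge0:\ V(a)\ge I(a)\text{ for some }V\in\mathcal V(I,k)\}.\tag{2}$$

The definition has a simple interpretation. The mean of a statistic is an entire function of the effect size, and $V$ represents its normalized log-modulus. The condition $V\le Q_k$ limits the sampling noise. The condition $V\le I$ limits the influence of other effects. Equality at $a$ says that effects of size $a$ register above both.

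We consider targets of either of two kinds, each with an associated function $m$:

- the forecast $\theta_{\nu_n}(r,q_n)$, with $r$ fixed and $q_n/\sqrt{\log n}\to c$, for which $m(a)=I(a)+\frac12(c-\sqrt r a)_+^2$;
- the count $\zeta_{\nu_n}(a_0\sqrt{\log n})$, for which $m=I$ on $[a_0,\infty)$ and $m=\infty$ elsewhere.

Bonferroni correction corresponds to $c=\sqrt2$. A target is *driven by $a_0$* if $\inf_{|a-a_0|>s}m(a)>m(a_0)$ for every $s>0$.

**Theorem 2.1.** *Let $\nu_*=\nu_n$ have profile $I$. Consider a target driven by a point $a_0\ne0$ such that $I(a_0)<1$ and $I$ is $C^2$ near $a_0$.*

*(a) If $\kappa_I(a_0)<1$, then on $\mathcal E$ we have $\widehat\theta_n\ge(1-o(1))\theta_{\nu_n}$ for a forecast, and $\widehat\zeta_n\ge n^{-o(1)}\zeta_{\nu_n}$ for a count.*

*(b) If $\kappa_I(a_0)>1$, there is $\delta>0$ such that every conservative estimator is at most $n^{-\delta}$ times the target with probability at least $1-\alpha-o(1)$.*

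Part (b) applies even to an estimator designed for the particular sequence $\nu_n$. For Gaussian effects the criterion has a closed form.

**Corollary 2.1.1.** *Let $\nu_*=\mathcal N(0,\sigma^2)$ and $\gamma_n=\sigma\sqrt{2\beta\log n}$ with $0<\beta<1$, so that $\zeta_{\nu_*}(\gamma_n)=n^{-\beta+o(1)}$. Let $u>0$ solve $\cosh u=1+\sigma^{-2}$. Conclusion (a) holds for this count if $\beta<\tanh(u)/u$, and conclusion (b) holds if $\beta>\tanh(u)/u$.*

For $\sigma=1$, the boundary is $\beta=0.657\ldots$. The proof is in Appendix D.2.

### 2.2 The Forecasting Problem

We now drop all assumptions on $\nu_*$. The least favorable profile turns out to be
$$I_r(a)=\Big(1-\tfrac12(\sqrt2-\sqrt r\,a)_+^2\Big)_+,\qquad\text{and we set}\qquad \kappa(r)=\sup_a\kappa_{I_r}(a).$$
Let $w_0=0.27846\ldots$ solve $w_0e^{w_0}=1/e$, and put
$$c_*=\frac{2(1+w_0)^2}{\pi^2}=0.3312\ldots$$

**Theorem 2.2.** *Let $p\to0$ and fix $\varepsilon\in(0,1)$. Either let $r\ge1$ be fixed and $K=\kappa(r)$, or let $r\to\infty$ with $\log r=o(\log(1/p))$ and $K=c_*r$. There is $\delta>0$ such that the following hold for small $p$.*

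*(a) If $n\ge p^{-(1+\varepsilon)K}$, then for every $\nu_*$, on $\mathcal E$ and for all $q$,*
$$0\le\theta_{\nu_*}(r,q)-\widehat\theta_n(r,q)\le p^\delta\big(\theta_{\nu_*}(r,q)+p\big).$$

*(b) If $n\le p^{-(1-\varepsilon)K}$, then for any $q$ there are indistinguishable $\nu,\nu'$ with $\theta_\nu(r,q)\le2p$ and $\theta_{\nu'}(r,q)\ge p^{1-\delta}$.*

*Moreover, for every $r\ge1$,*
$$\max\Big\{\frac{2r}{r+1},\ c_*r-1\Big\}\le\kappa(r)\le c_*r+2.\tag{3}$$

*Proof Sketch.* A discovery fraction of order $p$ forces the rescaled effect distribution to have local mass at most about $p^{I_r(a)}$. Forecasting is then possible when every effect size is visible under this profile. The constant $c_*r$ is the square of the least $\omega$ for which the harmonic extension of $I_r$, plus $\omega|b|$, is subharmonic. The full proof is in Appendices C and D.1.

### 2.3 The Counting Problem

Mass arbitrarily close to $\gamma$ cannot be placed on either side of it. We therefore ask a conservative estimate of $\zeta_{\nu_*}(\gamma)$ to capture the effects above $\gamma+\Delta$. Let $S=\mathbf 1_{(0,\infty)}$, and define $\kappa_S$ by (2).

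**Theorem 2.3.** *Let $p\to0$, put $L=\log(1/p)$, and fix $\varepsilon\in(0,1)$. Either let $\Delta=d\sqrt L$ with $d>0$ fixed and $K=\kappa_S(d)$, or let $e^{-o(L)}\le\Delta=o(\sqrt L)$ and $K=4L/(\pi\Delta)^2$. There is $\delta>0$ such that the following hold for small $p$.*

*(a) If $n\ge p^{-(1+\varepsilon)K}$, then for every $\nu_*$, on $\mathcal E$ and for all $\gamma$,*
$$(1-p^\delta)\,\zeta_{\nu_*}(\gamma+\Delta)-p^{1+\delta}\le\widehat\zeta_n(\gamma)\le\zeta_{\nu_*}(\gamma).$$

*(b) If $n\le p^{-(1-\varepsilon)K}$, then for any $\gamma$ there are indistinguishable $\nu,\nu'$ with $\zeta_\nu(\gamma)\le p$ and $\zeta_{\nu'}(\gamma+\Delta)\ge p^{1-\delta}$.*

*Moreover, for every $d>0$,*
$$\max\Big\{1,\ \frac4{\pi^2d^2}-1\Big\}\le\kappa_S(d)\le\frac4{\pi^2d^2}+2.\tag{4}$$

For fixed $\Delta$, the required number of hypotheses is superpolynomial in $1/p$. In the two-atom model with $\Delta\le1$, Brennan et al. need only order $p^{-2}\Delta^{-4}$ to count half of the effects.

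### 2.4 Proof of Theorem 2.1

All three theorems follow from two propositions, which are proved in Appendix B. To state them, let $L\to\infty$ and rescale effects by $\mu=\mu_0+a\sqrt{L/v}$. Rescale the observations in the same way, so that the noise is $\mathcal N(0,v/L)$. This does not change $\operatorname{dist}$. There are two regimes.

- In the first, $v=1$.
- In the second, $v\to\infty$ and $\log v=o(L)$. Here null atoms are excluded. We replace $Q_k$ by $1+\sqrt k\,|b|$, and define $\mathcal V$ and $\kappa_I$ accordingly.

Put $w(a)=1-e^{-\sqrt L a^2}$ if $I$ has a null atom, and $w=1$ otherwise. A *smooth minorant of $I$ on $U$* is a function $J$ with compactly supported Lipschitz derivative such that $J\le I$ almost everywhere and $J=I$ on $U$.

**Proposition 2.4 (Stability).** *Let $I$ be a profile and $U$ an interval that does not contain a null atom. Suppose that $\kappa_I<k$ on $U$ and that $I$ has a smooth minorant on $U$. Fix $R>0$ and $k'>k$, with $k'\ge1$ if $v=1$. Then there is $\delta>0$ with the following property. If $\operatorname{dist}(P_\nu,P_{\nu'})^2\le e^{-(k'-o(1))vL}$, and $\psi$ is entire with*
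$$|\psi(a+ib)|\le(1+|a|)^{-5}\exp\{L(I(a)\mathbf 1_U(a)+Rb^2)+o(L)\}\qquad(|b|\le1),\tag{5}$$
*then for large $L$, uniformly in the probability measures $\nu,\nu'$,*
$$\Big|\int\psi w\,d(\nu-\nu')\Big|\le e^{-\delta L}\int e^{LI}d\nu .$$

**Proposition 2.5 (Hiding).** *Let $I$ be a profile or the step $S$. Let $\nu$ be probability measures with $\nu\ge(1+a^2)^{-1}e^{-LI(a)-o(L)}da$, and with $\nu(\{0\})\ge e^{-o(L)}$ if $I$ has a null atom. Suppose $\log n\le kvL$, where $0<k<\kappa_I(a_0)$. Then there is $\eta>0$ such that the following holds for large $L$.*

*For every positive measure $\rho$ on $[a_0-\eta,a_0+\eta]$ of mass at most $e^{-L(I(a_0)-\eta)}$, there is a signed measure $\lambda$ with $|\lambda|\le e^{-\eta L}\nu$ and this property: whichever of $\nu\pm(\rho-\lambda)$ is nonnegative has mass $1+o(1)$, and its normalization is indistinguishable from $\nu$.*

Any two members of $\mathcal A_n$ are within $\operatorname{dist}$ at most $2\tau_n=n^{-1/2+o(1)}$. They therefore meet the distance condition of Proposition 2.4 whenever $\log n\ge k'vL$. We also use the bounds
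$$|\Phi(x+iy)|\le e^{y^2/2}\Phi(x),\qquad \frac{e^{-x_-^2/2}}{C(1+x_-)}\le\Phi(x)\le e^{-x_-^2/2}.\tag{6}$$
The first follows by integrating the Gaussian density along a horizontal line.

Now take $L=\log n$, $v=1$ and $\mu_0=0$. Write the target as $\int\Pi\,d\nu_n$, where $\Pi$ is the power curve or the indicator. By (1) and (6), the target is $n^{-m(a_0)+o(1)}$. The contribution from outside any neighborhood of $a_0$ is smaller by a power of $n$. The upper bounds in these two statements use only the first half of (1).

**Part (a).** By Lemma A.4(i), there are $k<1$ and a closed interval $U\not\ni0$ around $a_0$ on which $\kappa_I<k$, $I<1$, and $I$ has a smooth minorant. For small $s>0$, set
$$\chi(a)=\Phi\big(M\sqrt L(a-a_1+s)\big)\,\Phi\big(M\sqrt L(a_1+s-a)\big).$$
For a forecast take $a_1=a_0$ and $\Psi=\Pi\chi$. For a count take $a_1=a_0+2s$ and $\Psi=\chi$. We may assume $[a_1-2s,a_1+2s]\subset U$. Let $N=\int\Psi w\,d\nu_n$.

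On $U$, the function $\log\Psi$ is $O(L)$-Lipschitz, $w\to1$, and $\nu_n\ge n^{-I-o(1)}da$. Hence $\Psi\le Nn^{I+o(1)}$ on $U$. Evaluating at $a_1$ gives $N\ge n^{-C}$, with $C$ independent of $M$. Fix $M$ so large that $\chi(a)\le n^{-C-1}(1+|a|)^{-5}$ when $|a-a_1|\ge2s$.

By (6), $\psi=\Psi/N$ satisfies (5). On $\mathcal E$, Proposition 2.4 with $k'=1$ gives
$$\int\Psi w\,d\nu'\ge(1-o(1))N\qquad\text{for all }\nu'\in\mathcal A_n.$$
For a forecast, $\Pi\ge\Psi w$. Also $N=(1-o(1))\theta_{\nu_n}$, because $\chi w\to1$ uniformly near $a_0$. For a count, $\Pi\ge\Psi w-n^{-C-1}$ and $N\ge n^{-I(a_0+2s)-o(1)}$, and we let $s\to0$.

**Part (b).** Mix $\nu_n$ with the Cauchy law, giving the latter weight $1/(n\log n)$. The mixture $\nu$ is indistinguishable from $\nu_n$. It satisfies the first half of (1) and the hypotheses of Proposition 2.5 with $k=1$.

Choose an interval $U\subset[a_0-\eta,a_0+\eta]$ around $a_0$ so short that $\nu(U)\le n^{-I(a_0)+\eta}$, and take $\rho=(1-n^{-\eta})\nu|_U$. Then $\nu-\rho+\lambda$ is nonnegative. It is at most $2n^{-\eta}\nu$ on $U$ and at most $2\nu$ elsewhere. Its normalization $\nu'$ therefore has target at most $n^{-\delta}$ times that of $\nu_n$. A conservative estimator stays below this value with probability at least $1-\alpha$ under $\nu'$, and hence with probability at least $1-\alpha-o(1)$ under $\nu_n$. ∎

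## 3. Applications to Pilot Experiments

By a union bound, the follow-up makes at least as many discoveries as the lower $\alpha$-quantile of $\mathrm{Binomial}(n,\widehat\theta_n)$, with probability at least $1-2\alpha$. When $n\theta_{\nu_*}\to\infty$, this guarantee captures almost all of the discoveries as soon as $\widehat\theta_n/\theta_{\nu_*}\to1$. Solving Theorem 2.2 for $r$ shows how far it reaches.

**Proposition 3.1.** *Suppose $\log\log n\ll\log(1/p)\ll\log n$, and let $r=x\log n/\log(1/p)$ for a fixed $x>0$. If $x<1/c_*=3.019\ldots$, then on $\mathcal E$ we have $\widehat\theta_n=(1-o(1))\theta_{\nu_*}$ whenever $\theta_{\nu_*}\ge p$. If $x>1/c_*$, there are indistinguishable effect distributions with discovery fractions at most $2p$ and at least $p^{1-\delta}$, for some $\delta>0$.*

*Proof.* Here $r\to\infty$, $\log r=o(\log(1/p))$ and $p^{-c_*r}=n^{c_*x}$. Apply Theorem 2.2. ∎

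For $p=n^{-\beta}$ and fixed $r$, the boundary is $\beta\kappa(r)=1$.

**Remark 3.1 (Wide or deep).** For detection in the two-atom model, Brennan et al. recommend spreading the pilot over as many hypotheses as possible. Worst-case forecasting favors the opposite choice. Suppose the follow-up has $t$ replicates per hypothesis. By (3), a pilot with $t/r$ replicates per hypothesis needs at least $t\,p^{-2r/(r+1)+o(1)}$ replicates in total. Running a subsample at full depth needs only $t\,p^{-1-o(1)}$. Extrapolation matters most when subsampling hypotheses saves no money, as in a genome-wide scan.

**Remark 3.2.** When $v\to\infty$, the proofs use only the Kolmogorov distance between $P_\nu$ and $P_{\nu'}$. The original confidence set of Brennan et al. therefore also attains the sharp exponent in the second case of Theorems 2.2 and 2.3.

## 4. Discussion and Future Work

The visibility exponent (2) determines the limits of conservative counting and forecasting, both at a given effect distribution and in the worst case. Above the threshold, a linear program gives an accurate guarantee. Below it, every conservative method loses a polynomial factor.

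Several questions remain. For fixed $r$ and $d$, we characterize the exponents exactly by (2), but evaluate them in closed form only within the intervals (3) and (4). We do not treat the critical case $\kappa_I(a_0)=1$. Coverage holds for every $n$, while the accuracy statements are asymptotic, and we have not studied how quickly they take effect. Finally, we assume independent Gaussian statistics with known variance.

## A. Useful Lemmas

Besides the maximum principle and the Riesz decomposition, we use two published results.

**Brelot–Cartan theorem** (Ransford, 1995, §3.4). For subharmonic functions that are locally uniformly bounded above, the upper semicontinuous regularization of their supremum is subharmonic. The same holds for the limit superior of a sequence. Regularization changes values only on a polar set, and such a set meets $\mathbb R$ in a null set.

**Hörmander's theorem** (1990, Theorem 4.4.2). Let $\varphi$ be subharmonic on $\mathbb C$, let $y\in\mathbb C$, and suppose $\int|F|^2e^{-2\varphi}<\infty$. Then $\bar\partial u=F$ has a solution with
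$$\int|u|^2e^{-2\varphi}(1+|z-y|^2)^{-2}\le\int|F|^2e^{-2\varphi}.$$

The functions $\ell$ and $h$ take values in $[0,1]$ and $[0,\frac12]$. They are Lipschitz, because the optimizers defining them lie within $\sqrt2$ of the argument. For each $x$ there is $a$ with $|a-x|\le1$ and
$$h(a)+\tfrac12(x-a)^2\le\tfrac12\ell(x).\tag{7}$$
To see this, let $y$ attain $\ell(x)$ and take $a=(x+y)/2$. In the definition of $h(a)$, bound $\ell(x')$ by $I(y)+(x'-y)^2/2$. The resulting quadratic is maximal at $x'=x$.

For $I=S$, and for $I=I_r$ with $r\ge1$, we have $\ell(x)=\min\{1,x_+^2/2\}$. Indeed $I_1\le I_r\le S$, and $I_1(a)+(x-a)^2/2$ is affine in $a$ on $[0,\sqrt2]$. In these cases $h(a)\le a^2/2$, and $h$ is constant on each side of $[0,\sqrt2]$.

For bounded $J$, let $\mathcal HJ(a+ib)$ be its Poisson integral at height $|b|$. Put
$$\mathcal DJ(a)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{J'(y)}{a-y}\,dy.$$

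**Lemma A.1.** *Let $J$ be absolutely continuous, with $J'\in L^{3/2}$ of compact support. The Laplacian of $\mathcal HJ+\omega|b|$ is the measure $2(\omega-\mathcal DJ)\,da$ on $\mathbb R$. If $\omega\ge\sup\mathcal DJ$, this function is subharmonic and nondecreasing in $|b|$. If $J'$ is Lipschitz, then $|\mathcal DJ|\le2(\|J\|_\infty+\|J''\|_\infty)$.*

*Proof.* The first two claims follow from the identity $\partial_b\mathcal HJ=-\mathcal H(\mathcal DJ)$ for $b>0$. For the last, write $\mathcal DJ(a)=\pi^{-1}\int_0^\infty(2J(a)-J(a+y)-J(a-y))\,y^{-2}dy$ and split the integral at $y=1$. ∎

**Lemma A.2.** *Let $V$ be subharmonic, with $V\le\omega B$ on $|b|\le B$ and $V\le J$ almost everywhere on $\mathbb R$, where $J\ge0$ is bounded. Then $V\le\mathcal HJ+\omega|b|$ for $0<|b|\le B$. Also $V\le J$ at every continuity point of $J$.*

*Proof.* Compare boundary values on the strips $0<\pm b<B$, whose harmonic measures are absolutely continuous. The last claim follows by averaging over small discs. ∎

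**Lemma A.3.** *For a profile $I$ and $k\ge0$, the set $\mathcal V(I,k)$ has a largest element. It is nonnegative, even in $b$, and uniformly Lipschitz in $a$.*

*Proof.* Apply Lemma A.2 with the Lipschitz version of $I$. This gives one continuous majorant near $\mathbb R$ for the whole family, so the regularized supremum $V$ belongs to the family. So do $0$, $V(\bar z)$, and $V(z-s)-C|s|$ for real $s$, where $C$ is a Lipschitz constant for $I$ and $h$. Maximality gives the claims. ∎

We will create slack by mixing. If $V\le Q_k$ and $V_1\le1+\omega|b|$, then for $0<t<1$,
$$(1-t)V+tV_1\le\begin{cases}Q_{k+Ct}-tb^2/4&\text{if }v=1,\\ Q_{k+Ct}&\text{if }v\to\infty,\end{cases}\tag{8}$$
where $C$ depends only on $k$ and $\omega$. The first case uses $\omega|b|\le\omega^2+b^2/4$.

**Lemma A.4.** *(i) Let $v=1$. If a profile $I$ is $C^2$ near $a_0\neq 0$ and $\kappa_I(a_0)<k$, then $\kappa_I<k$ near $a_0$.*

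*(ii) In either regime, suppose $\kappa_S(d)<k$. Then there are a Lipschitz profile $I\le S$ and $d'\in(0,d)$ such that on $[d',\infty)$ we have $I=1$ and $\kappa_I<k$, and $I$ has a smooth minorant there.*

*Proof.* In each case, take $k_0<k$ and a function $V$ that is admissible at level $k_0$ and touches the profile at the given point. Let $V_1$ be the extension from Lemma A.1 of a smooth minorant that touches there. Then $V_t=(1-t)V+tV_1$ also touches there, and obeys (8) with $k_0$ in place of $k$. Fix $t$ small.

(i) Use the Lipschitz version of $I$, and set $e_s=I-I(\cdot-s)$, so that $|e_s|\le C|s|$. Let $\chi$ be a smooth cutoff equal to one near $a_0$ and supported where $I$ is $C^2$. The function $J_s=\chi e_s-(1-\chi)C|s|$ is at most $e_s$, and tends to zero in $C^2$ norm as $s\to0$. By Lemma A.1, for some $\omega_s\to0$ the function
$$V_t(z-s)+\mathcal HJ_s(z)+\omega_s|b|$$
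is subharmonic. It is at most $I$ almost everywhere on $\mathbb R$ and touches $I$ at $a_0+s$. By (8), it is at most $Q_{k_1}$ for a fixed $k_1<k$ and all small $|s|$.

(ii) For small $s>0$, put $s'=sd/4$, $I(a)=\min\{1,a_+/s'\}$ and $d'=s'+d/(1+s)<d$. The function $V_t((1+s)(z-s'))$ is at most $S(\cdot-s')\le I$ almost everywhere on $\mathbb R$, and is at least $1$ at $d'$. Writing $h_S,h_I$ for the two versions of $h$, we have
$$h_S((1+s)(a-s'))\le h_S(a-s')+O(s)\le h_I(a)+O(s).$$
By (8), the function lies in $\mathcal V(I,k_1)$ for some $k_1<k$ when $s$ is small. So do its right translates, since $I$ and $h_I$ are nondecreasing. A smooth minorant exists because $I=1$ on $[s',\infty)$. ∎

**Lemma A.5.** $\mathbb P(\mathcal E)\ge1-\alpha$.

*Proof.* Cut $\mathbb R$ into $n$ intervals of equal $P_{\nu_*}$-mass. There are at most $n^2$ unions of consecutive cells. Chernoff's bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ show that, for each union, the square roots of its empirical and true masses differ by more than $t$ with probability at most $2e^{-nt^2}$. Any interval lies between two such unions, the inner one possibly empty, whose masses are within $2/n$ of its own. Take $t^2=\log(2n^2/\alpha)/n$. ∎

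## B. Proofs of the Two Propositions

### B.1 Proof of Proposition 2.4

Let $B=\int e^{LI}d\nu\ge1$ and $\epsilon=\operatorname{dist}(P_\nu,P_{\nu'})$. We construct a weight $W$ and show that entire functions of size $e^{LW}$ have nearly equal integrals under $\nu$ and $\nu'$. We then approximate $\psi$ by such a function.

**Step 1: the weight.** Let $V$ be the largest element of $\mathcal V(I,k)$. It equals $I$ on $U$. For small $t>0$, replace $V$ in the two strips $0<|b|<t$ by the harmonic extension of its boundary values. The resulting function $\widetilde V$ is subharmonic and equals $V$ on $\mathbb R$. Since $h$ is Lipschitz, $\widetilde V\le Q_k+O(t)$.

On the disc of radius $t/2$ about a real point $a$, the Riesz measure $\xi$ of $\widetilde V$ is carried by $\mathbb R$. Its mass is bounded uniformly in $a$, because $\widetilde V$ is bounded on $|b|\le t$. On this disc write
$$\widetilde V(z)=\int\log|z-y|\,d\xi(y)+H(z).$$
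The integral is nondecreasing in $|b|$. The harmonic function $H$ is even in $b$ and has uniformly bounded $L^1$ norm, so its second derivatives are bounded on a smaller disc. Hence $\widetilde V(a+ib)\ge V(a)-Cb^2$ for $|b|\le t/4$.

Let $V_1=(\mathcal HJ+\omega|b|)_+$, where $J$ is the smooth minorant and $\omega$ is given by Lemma A.1. Define
$$W=(1-t)\widetilde V+t(V_1+|b|),\qquad W_0=W|_{\mathbb R}.$$
Then $W$ is subharmonic and even in $b$. The function $W_0$ is Lipschitz, with $W_0\ge I\mathbf 1_U$, and with $W_0\le I$ away from a null atom. In particular, $\int e^{LW_0}w\,d\nu\le B$.

Fix $t$ small. By (8), there is $k_1<k'$ such that
$$W\le Q_{k_1}-tb^2/4\quad(v=1),\qquad W\le2+\sqrt{k_1}\,|b|\quad(v\to\infty).\tag{9}$$
The lower bound on $\widetilde V$, together with Lemmas A.1 and A.2, gives
$$W_0(a)+t|b|-Cb^2\le W(a+ib)\le W_0(a)+o(1)\tag{10}$$
for small $|b|$, where the $o(1)$ is uniform in $a$ as $b\to0$. Let $W^\sharp(z)$ be the supremum of $W$ over the disc of radius $1/L$ about $z$. On $\mathbb R$ we have $W^\sharp\le W_0+o(1)$.

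**Step 2: estimable functions.** We claim that there is $\delta_1>0$ such that every entire $g$ with
$$|g(z)|\le(1+|z-y|)^{-2}e^{LW^\sharp(z)+8|b|+o(L)}\tag{11}$$
for some real $y$ satisfies, uniformly in $y$,
$$\Big|\int gw\,d(\nu-\nu')\Big|\le Be^{-\delta_1L}.\tag{12}$$

Put $G=gw$ and $T(x)=\mathbb E\,G(x+iZ\sqrt{v/L})$, with $Z$ standard normal. Adding the observation noise makes the perturbation of the argument rotation invariant in $\mathbb C$. The mean value property then gives $\int T\,dP_\nu=\int G\,d\nu$, and likewise for $\nu'$. The bounds below justify absolute convergence.

*Case $v=1$.* Since $|w(z)|\le2e^{\sqrt Lb^2}$, (9) gives
$$|G(z)|\le(1+|a-y|)^{-2}\exp\{L(Q_{k_1}(z)-tb^2/8)+o(L)\}.$$
Shifting the contour shows that, for any real $a$,
$$T(x)=\sqrt{L/2\pi}\int G(a+ib)\,e^{L(a+ib-x)^2/2}\,db.$$
Differentiate in $x$ as well, and then choose $a$ by (7). This yields
$$|T(x)|+|T'(x)|\le(1+|x-y|)^{-2}e^{L(k_1+\ell(x))/2+o(L)}.$$
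The density of $P_\nu$ is at most $\sqrt L\,Be^{-L\ell(x)}$. If $A$ is a subinterval of a cell $[x,x+1/L]$, it follows that
$$|P_\nu(A)-P_{\nu'}(A)|\le2\epsilon\sqrt{P_\nu(A)}+\epsilon^2\le Be^{-L(k'+\ell(x))/2+o(L)},$$
where we used $\ell\le1\le k'$. Integrate by parts on each cell and sum. The left side of (12) is then at most $Be^{-L(k'-k_1)/2+o(L)}$.

*Case $v\to\infty$.* By (9) and Cauchy's estimate,
$$|G|+|G'|\le(1+|a-y|)^{-2}e^{3L+(\sqrt{k_1}L+8)|b|}.$$
Hence $\int|T'|\le e^{(k_1+o(1))vL/2}$. The two distribution functions differ by at most $2\epsilon$, so one integration by parts proves (12).

**Step 3: the mass of $\nu'$.** We have assumed no bound on $\nu'$, and now derive one from its positivity. The function
$$\Gamma(z)=4|b|-2\log\big(a^2+(1+|b|)^2\big)$$
is harmonic off $\mathbb R$ and has nonnegative normal derivatives on $\mathbb R$. It is therefore subharmonic. Also $e^{\Gamma}\asymp e^{4|b|}(1+|z|)^{-4}$.

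Fix a real $y$. Let $\chi$ be a smooth cutoff supported within $1/L$ of $y$, equal to one within $1/(2L)$, and with gradient $O(L)$. Apply Hörmander's theorem with
$$\varphi=LW/2+\Gamma(\cdot-y),\qquad F=\bar\partial\chi/(z-y).$$
Then $G=\chi-(z-y)u$ is entire and $G(y)=1$. By (10),
$$\int|G|^2e^{-2\varphi}(1+|z-y|^2)^{-3}\le e^{-LW_0(y)+o(L)}.$$
The sub-mean inequality on discs of radius $1/L$ shows that $g(z)=e^{LW_0(y)}G(z)\overline{G(\bar z)}$ satisfies (11).

On $\mathbb R$ we have $0\le g\le e^{LW_0+o(L)}$. Thus (12) gives $\int gw\,d\nu'\le Be^{o(L)}$. By (10), $|G|\le e^{o(L)}$ within $1/L$ of $y$. Cauchy's estimate then gives $|G|\ge\frac12$ on an interval of length $e^{-o(L)}$ about $y$. Covering $\mathbb R$ by such intervals, we obtain
$$\int(1+|a|)^{-2}e^{LW_0}w\,d(\nu+\nu')\le Be^{o(L)}.\tag{13}$$

**Step 4: approximation.** Choose $b_1>0$ so small that (10) applies for $|b|\le b_1$ and $(C+R)b_1\le t/2$. By (5),
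$$|\psi|e^{-LW}\le(1+|a|)^{-5}e^{-Lt|b|/2+o(L)}\qquad(|b|\le b_1).$$
Now let $\chi=\chi(b)$ be a smooth cutoff equal to one for $|b|\le b_1/2$ and to zero for $|b|\ge b_1$. Apply Hörmander's theorem with $y=0$, $\varphi=LW+\Gamma$ and $F=\psi\bar\partial\chi$. With $\delta_2=tb_1/4$, we get
$$\int|u|^2e^{-2\varphi}(1+|z|^2)^{-2}\le e^{-2\delta_2L+o(L)},\qquad \int|\chi\psi|^2e^{-2\varphi}\le e^{o(L)}.$$
The function $g=\chi\psi-u$ is entire, and the sub-mean inequality shows that it satisfies (11). Since $u$ is holomorphic near $\mathbb R$, the same inequality gives
$$|\psi-g|\le(1+|a|)^{-2}e^{L(W_0-\delta_2)+o(L)}\qquad\text{on }\mathbb R.$$
Apply (12) to $g$ and (13) to $\psi-g$. The proposition follows for any $\delta<\min\{\delta_1,\delta_2\}$. ∎

### B.2 Proof of Proposition 2.5

Increase $k$ slightly, so that $ne^{-kvL}\to0$ and still $k<\kappa_I(a_0)$. Let $\phi$ be the noise density and $f=\nu*\phi$. For a signed measure $\xi$, put $\|\xi\|^2=\int(\xi*\phi)^2/f$.

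It suffices to find $\lambda$ with $\|\rho-\lambda\|^2\le e^{-kvL}$. Indeed, $|\xi(\mathbb R)|\le\|\xi\|$. If $\nu+\xi\ge0$ has normalization $\nu'$, then
$$\chi^2(P_{\nu'},P_\nu)\le\frac{\|\xi\|^2}{(1+\xi(\mathbb R))^2}.$$
For $\xi=\pm(\rho-\lambda)$ this is $o(1/n)$, which implies indistinguishability.

We have
$$f(x)\ge(1+x^2)^{-1}e^{-L\ell(x)-o(L)}\quad(v=1),\qquad f(x)\ge(1+x^2)^{-1}e^{-L-o(L)}\quad(v\to\infty).\tag{14}$$
For the first bound, let $y$ attain $\ell(x)$ and integrate over $[y-1/L,y]$, or use the null atom if $y$ is that atom. For the second, use $I\le1$, Jensen's inequality and $v=e^{o(L)}$.

**Separation.** Suppose that no $\eta$ works. Then there are $\eta_j\to0$, $L=L_j\ge j$ and measures $\rho$ for which no suitable $\lambda$ exists. The convex set of functions $(\rho-\lambda)*\phi$, with $|\lambda|\le e^{-\eta_jL}\nu$, is at distance at least $e^{-kvL/2}$ from the origin in $L^2(1/f)$. Hilbert space separation gives a real function $T$ with $\int T^2f\le e^{kvL}$ such that $g=T*\phi$ satisfies
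$$\int g\,d(\rho-\lambda)\ge1\qquad\text{for all such }\lambda.$$
Choose $\lambda=e^{-\eta_jL}\operatorname{sgn}(g)\,\nu$, and then divide $T$ by $\int g\,d\rho\ge1$. We obtain
$$\int T^2f\le e^{kvL},\qquad\int|g|\,d\nu\le e^{\eta_jL},\qquad g(a_j)\ge e^{L(I(a_0)-\eta_j)}\tag{15}$$
for some $a_j\to a_0$. The function $g$ is entire. Put $V_j=L^{-1}\log^+|g|$.

**Growth.** By Cauchy–Schwarz,
$$|g(z)|^2\le e^{kvL+Lb^2/v}\,\frac L{2\pi v}\int\frac{e^{-L(x-a)^2/v}}{f(x)}\,dx.$$
If $v=1$, use (14) and the inequality
$$L\big(\ell(x)-(x-a)^2\big)\le2(L-1)h(a)+1-(x-a)^2.$$
They give $V_j\le Q_k+o(1)$ locally uniformly.

If $v\to\infty$, we instead get $|g(z)|\le(1+|a|)e^{L(kv+1+b^2/v)/2+o(L)}$. By the three-lines theorem for integral means,
$$M(b)=\int|g(a+ib)|\,|a+ib+i|^{-3}\,da$$
is log-convex for $b\ge0$. We have $M(0)\le e^{L+o(L)}$ by (15), and $M(v\sqrt k)\le e^{L+kvL+o(L)}$. Thus $M(b)\le e^{L(1+\sqrt kb)+o(L)}$ for $0\le b\le v\sqrt k$. Symmetry and the sub-mean inequality again give $V_j\le Q_k+o(1)$ locally uniformly.

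**The limit.** Let $V$ be the regularization of $\limsup V_j$. It is subharmonic and at most $Q_k$. By (15) and Markov's inequality, for each $s>0$ the set $\{a:V_j(a)>I(a)+s\}$ has Cauchy measure at most $e^{-sL_j/2}$ for large $j$. The Borel–Cantelli lemma and the Brelot–Cartan theorem give $V\le I$ almost everywhere. Hence $V\in\mathcal V(I,k)$.

Finally, the mean of $V_j$ over any disc about $a_j$ is at least $I(a_0)-\eta_j$. The $V_j$ are locally uniformly bounded, so Fatou's lemma shows that the mean of $V$ over any disc about $a_0$ is at least $I(a_0)$. Therefore $V(a_0)\ge I(a_0)$, which contradicts $k<\kappa_I(a_0)$. ∎

## C. Proofs of Theorems 2.2 and 2.3

Here $L=\log(1/p)$. In the first case of each theorem take $v=1$. In the second, take $v=r$ for forecasting, and take $v=L/\Delta^2$ and $d=1$ for counting. Appendix D.1 proves (3) and (4). It also shows that, when $v\to\infty$,
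$$\sup_a\kappa_{I_1}(a)=c_*,\qquad\kappa_S(1)=4/\pi^2.\tag{16}$$
Thus in both regimes $K/v$ equals $\sup_a\kappa_{I_{r/v}}(a)$ for forecasting, and $\kappa_S(d)$ for counting. For the upper bounds, take $k'=(1+\varepsilon)K/v$ and $k\in(K/v,k')$. Note that $k'>1$ when $v=1$.

**Lemma C.1.** *In Proposition 2.4, suppose that there is no null atom, that $I=1$ on $[a_1,\infty)\subset U$, and that $k'>1$ if $v=1$. Let $\Pi(a)=\Phi(\sqrt L(Ma-c))$, where $M>0$ and $c$ are fixed and $1-\frac12(c-Ma)_+^2\le I(a)\mathbf 1_U(a)$. Then for some $\delta>0$,*
$$\Big|\int\Pi\,d(\nu-\nu')\Big|\le p^{1+\delta}\int e^{LI}d\nu.$$

*Proof.* Let $A=(a_1+\sqrt{2v},\infty)$ and
$$\Pi_0(a)=P_{\delta_a}(A)=\Phi\big(\sqrt{L/v}\,(a-a_1-\sqrt{2v})\big).$$
Both $\Pi$ and $\Pi_0$ are at most $pe^{LI\mathbf 1_U}$. We check that $\psi=(\Pi-\Pi_0)/p$ satisfies (5). For $|a|\le C\sqrt v$, this follows from (6) and $v=e^{o(L)}$. For larger $|a|$, use the Gaussian decay of $\Pi,\Pi_0$ on the left and of $1-\Pi,1-\Pi_0$ on the right. Proposition 2.4 therefore handles $\Pi-\Pi_0$.

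With $B$ and $\epsilon$ as in Appendix B.1, the remaining term is
$$|P_\nu(A)-P_{\nu'}(A)|\le2\epsilon\sqrt{pB}+\epsilon^2.$$
This suffices, because $\epsilon^2/p$ is at most a positive power of $p$. ∎

### C.1 Forecasting

Choose $\mu_0$ so that the power curve is $\Pi(a)=\Phi(\sqrt L(\sqrt{r/v}\,a-\sqrt2))$. Let $I=I_{r/v}$. No constant below depends on $q$.

*Upper bound.* The profile has a smooth minorant on $U=[0,\infty)$. By (6), $e^{LI}\le1+C\sqrt L\,\Pi/p$. On $\mathcal E$, Lemma C.1 gives
$$|\theta_{\nu_*}-\theta_{\nu'}|\le C\sqrt L\,p^\delta(p+\theta_{\nu_*})\qquad\text{for all }\nu'\in\mathcal A_n.$$
Decreasing $\delta$ proves (a).

*Lower bound.* Let $\nu$ have density proportional to $e^{-LI}/(1+a^2)$. The normalizing integral is at least $\pi/2$ and $\Pi\le pe^{LI}$, so $\theta_\nu\le2p$. Choose $a_0$ with $\kappa_I(a_0)>(1-\varepsilon)K/v$. Then $I(a_0)>0$, since otherwise $V=0$ would touch $I$ there. Apply Proposition 2.5 with $\rho=e^{-L(I(a_0)-\eta)}\delta_{a_0}$. The normalization $\nu'$ of $\nu+\rho-\lambda$ satisfies
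$$\theta_{\nu'}\ge\tfrac12\Pi(a_0)\rho(\mathbb R)=p^{1-\eta+o(1)}.$$
This proves (b). ∎

### C.2 Counting

Take $\mu_0=\gamma$, so that $\gamma+\Delta$ corresponds to $a=d$.

*Upper bound.* Take $I$ and $d'$ from Lemma A.4(ii), and let $U=[d',\infty)$. Put $\Pi(a)=\Phi(M\sqrt L(a-\frac{d+d'}2))$ with $M=4/(d-d')$. Then $\Pi(d')\le p^2$ and $\Pi(d)\ge1-p^2$.

On $\mathcal E$, apply Lemma C.1 to an arbitrary $\nu\in\mathcal A_n$ and to $\nu'=\nu_*$. Since $\int e^{LI}d\nu\le1+\zeta_\nu(\gamma)/p$, we obtain
$$(1-p^2)\,\zeta_{\nu_*}(\gamma+\Delta)\le\int\Pi\,d\nu_*\le\zeta_\nu(\gamma)+p^2+p^\delta\big(p+\zeta_\nu(\gamma)\big).$$
Take the infimum over $\nu$ and decrease $\delta$ to get (a).

*Lower bound.* Let $\nu$ have density proportional to $e^{-LS}/(1+a^2)$, so that $\zeta_\nu(\gamma)\le p$. Apply Proposition 2.5 at $a_0=d$ with $\rho=p^{1-\eta}\delta_{d+\eta}$. The normalization of $\nu+\rho-\lambda$ has mass at least $p^{1-\eta}/2$ above $d$. This proves (b). ∎

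## D. Evaluating the Exponents

### D.1 Proofs of (3), (4) and (16)

**Two explicit extensions.** Put $a=\sqrt{2/r}\,(1-s)$. Direct integration gives
$$\mathcal DI_r(a)=\frac{\sqrt{2r}}\pi\,\mathrm{p.v.}\!\int_0^1\frac{y\,dy}{y-s}=\frac{\sqrt{2r}}\pi\Big(1+s\log\Big|\frac{1-s}s\Big|\Big).$$
The term $s\log|(1-s)/s|$ is positive only for $0<s<\frac12$. Its maximum is $\max_{x>1}\log x/(1+x)=w_0$. Thus $\sup\mathcal DI_r=\sqrt{c_*r}$, and it is attained at a point $a_0$ near which $I_r$ is a quadratic.

For counting, let $J_d$ be the distribution function of the density $\frac2{\pi d}\sqrt{(d-y)/y}$ on $(0,d)$. The standard integral
$$\frac1\pi\int_0^d\sqrt{\frac{d-y}y}\,\frac{dy}{z-y}=1-\sqrt{\frac{z-d}z}$$
shows that $\mathcal DJ_d\le2/(\pi d)$, with equality on $(0,d)$.

**Upper bounds.** Let $(J,\omega)$ be $(I_r,\sqrt{c_*r})$ or $(J_d,2/(\pi d))$. By Lemma A.1, $\mathcal HJ+\omega|b|$ is subharmonic. It touches $I_r$ everywhere in the first case. In the second, it lies below $S$ on $\mathbb R$ and touches it at $d$. Moreover,
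$$\mathcal HJ+\omega|b|\le1+\omega|b|\le\frac{\omega^2+2}2+\frac{b^2}2.$$
The exponent is therefore at most $\omega^2+2$ when $v=1$, and at most $\omega^2$ when $v\to\infty$.

**Lower bounds.** Let $V$ be admissible at level $k$. If $v=1$, take $\omega'=B=\sqrt{k+1}$. If $v\to\infty$, take any $\omega'>\sqrt k$ and $B=1/(\omega'-\sqrt k)$. In both cases $V\le\omega'B$ on $|b|\le B$. It suffices to show that touching forces $\omega'\ge\omega$.

For forecasting, Lemma A.2 gives $V\le\mathcal HI_r+\omega'|b|$. Near $a_0$, the right side equals
$$I_r(a_0)+I_r'(a_0)(a-a_0)+(\omega'-\omega)|b|+O(|z-a_0|^2).$$
If $V(a_0)\ge I_r(a_0)$, the sub-mean inequality on small circles forces $\omega'\ge\omega$.

For counting, suppose $\omega'<\omega$ and put $d_1=2/(\pi\omega')>d$. The function $\mathcal HJ_{d_1}+\omega'|b|$ is harmonic in the strip $|b|<B$ with the rays $(-\infty,0]$ and $[d_1,\infty)$ removed. By Lemma A.2, it dominates $V$ on the boundary, except possibly at the origin. The maximum principle for functions bounded above gives $V(d)\le J_{d_1}(d)<1$. So $V$ does not touch $S$ at $d$.

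The remaining bounds use only $V\le Q_k$ on $\mathbb R$, with $v=1$. From $h\le\frac12$ we get $\kappa_S(d)\ge1$. From $h(a)\le a^2/2$, evaluated at $a=\sqrt{2r}/(r+1)$, we get $\kappa(r)\ge2I_r(a)-a^2=2r/(r+1)$. ∎

### D.2 Proof of Corollary 2.1.1

The profile is $I(a)=\min\{1,a^2/(2\sigma^2)\}$, and the count is driven by $a_0=\sigma\sqrt{2\beta}$. Put $\vartheta=u/2$ and $c=\tanh^2\vartheta=1/(1+2\sigma^2)$. Then $\ell(x)=\min\{1,x^2/(2+2\sigma^2)\}$. It follows that $h(a)\le ca^2/2$, with equality when $a^2\le1/(c(1+c))$.

For $k>0$, define
$$F^2=\frac k{\vartheta\tanh\vartheta\cosh2\vartheta},\qquad\text{so that}\qquad\frac{F^2}{2\sigma^2}=k\,\frac{\tanh u}u.$$
Use elliptic coordinates $z=F\cosh(x+iy)$ with $x\ge0$, and set
$$Q^\circ=\frac{k+ca^2+b^2}2,\qquad V^\circ=\frac{\operatorname{Re}z^2}{2\sigma^2}+\frac k{2\vartheta}\Big(x-\frac12\sinh2x\cos2y\Big).$$
The function $V^\circ$ is harmonic off $[-F,F]$ and equals $a^2/(2\sigma^2)$ on that segment. It is subharmonic across the segment, because the $x$-derivative of its second term is nonnegative at $x=0$.

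The difference $Q^\circ-V^\circ$ is affine in $\cos2y$. At $\cos2y=1$ and $\cos2y=-1$, its $x$-derivatives are, respectively,
$$\frac k\vartheta\sinh x\cosh x\,(\tanh x-\tanh\vartheta)\qquad\text{and}\qquad\frac k\vartheta\cosh^2x\,\Big(\frac{\tanh x}{\tanh\vartheta}-1\Big).$$
In both cases its value at $x=\vartheta$ is zero. Hence $V^\circ\le Q^\circ$ in the ellipse $x\le\vartheta$, and the two functions agree to first order on its boundary.

On the real axis, $V^\circ<a^2/(2\sigma^2)$ for $F<|a|\le F\cosh\vartheta$. Since $c<\sigma^{-2}$, we also have $Q^\circ<a^2/(2\sigma^2)$ for all larger $|a|$.

Suppose $\beta<\tanh(u)/u$. Choose $k<1$ with $F>a_0$. The major semiaxis of the ellipse satisfies
$$F^2\cosh^2\vartheta=\frac k{(1+c)\,\vartheta\tanh\vartheta}<\frac1{c(1+c)},$$
so $Q_k=Q^\circ$ on a neighborhood of the ellipse. The function $Q_k$ is subharmonic, because $h(a)+a^2/2$ is convex. It is also at most one on $\mathbb R$. Taking $V^\circ$ inside the ellipse and $Q_k$ outside therefore gives a member of $\mathcal V(I,k)$ that touches $I$ at $a_0$. Thus $\kappa_I(a_0)<1$.

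Suppose instead that $\beta>\tanh(u)/u$. Choose $k>1$ with $F<a_0$. Every $V\in\mathcal V(I,k)$ is at most $Q^\circ$ everywhere, and at most $V^\circ$ on $[-F,F]$. By the maximum principle, $V\le V^\circ$ throughout the ellipse. Hence $V(a_0)<a_0^2/(2\sigma^2)=I(a_0)$, and so $\kappa_I(a_0)>1$. Theorem 2.1 completes the proof. ∎
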